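# Sharp Thresholds for Entropy-Regularized Stochastic Team Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much entropy regularization makes person-by-person optimal policies globally optimal in a stochastic team with $N$ agents. Suppose that the reward, after static reduction, varies by at most $\Lambda$ with the actions. Saldi's contraction condition requires, in the worst case, a regularization weight above $(N-1)\Lambda/2$. We prove that the exact threshold is $\kappa_N\Lambda$, where $\kappa_N\in[1/2,1/\sqrt2)$ is the best constant in a moment inequality. The best response iteration converges for every $N$ once the weight is at least $1.43\Lambda$. In contrast, the threshold for convergence under all fair asynchronous schedules is $(1+o(1))\Lambda\sqrt{N/(8\ln N)}$. The observation and action spaces may be Borel, provided that channels and policies have densities and the reduced reward is bounded.

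**Index Terms:** Team decision theory, entropy regularization, person-by-person optimality, asynchronous algorithms.

## I. Introduction

A team is a group of agents who share one reward but act on different information. The model goes back to Marschak [1] and Radner [2], and Witsenhausen [3] showed how a large class of dynamic teams can be rewritten as static ones. We refer the reader to [4] for an account of the field.

Finding an optimal team decision rule is NP-hard [5]. A natural substitute is to let each agent best respond to the others. This can stop at a person-by-person optimal policy that is not optimal, unless the problem has additional structure such as the concavity used by Radner.

Saldi [6] obtained such structure by subtracting a $\rho_j$-strongly convex regularizer for each Agent $j$. Let $r$ be the reward after static reduction, and let $\lambda_i$ be the largest change in $r$ that Agent $i$ can cause alone. Define

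$$P(j,i)=\frac{\lambda_i}{2\rho_j}\quad(i\ne j),\qquad P(j,j)=0. \tag{1}$$

For finite action spaces, [6, Theorem 1] states that if the spectral radius $\alpha(P)$ is less than one, then the best response operator has a unique fixed point, this point is optimal, and the best response iterates converge to it. By [6, Theorem 2], an asynchronous algorithm converges as well. For equal parameters the condition reads $\rho>(N-1)\lambda/2$. Moreover, the static reduction can make $\lambda$ exponentially large in $N$. Continuous action spaces were left open.

Related conditions have since appeared in other settings. Wang [7] gives sharp spectral conditions for affine logit systems, which cover pairwise interactions. For coordinate ascent variational inference, Bhattacharya, Pati and Yang [8] use a generalized correlation, mainly for two blocks, and Caprio, Corenflos and Power [9] use the spectral radius of an influence matrix. These conditions depend on the interaction structure of the instance, whereas ours depend only on the oscillations of the reward.

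The work closest to ours in technique is that of Cen, Chen and Chi [10] on finite potential games without observations. Their Lemma 4.3 contains the insight that the curvature of a bounded common reward, measured against entropy, is bounded uniformly in $N$. Their Lemma 4.2 is a Pinsker-type estimate for product measures, which leads to conditions of order $\sqrt N$. Their theorem bounds an averaged equilibrium gap, and does not address uniqueness, global optimality or asynchronous updates.

In this paper, we find sharp thresholds for entropy, the canonical regularizer of [6]. Let $\Lambda$ be the oscillation of $r$ in the joint action, and take a common weight $\rho$.

1. If $\rho>\kappa_N\Lambda$, there is exactly one person-by-person optimal policy, it is optimal, and a damped iteration computes it. The constant $\kappa_N<1/\sqrt2$ cannot be lowered for any $N$. The undamped iteration of [6] converges if $\rho\ge1.43\Lambda$ (Theorems 1 and 2).
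2. For dynamic teams with finite observation spaces $\mathsf Y_j$ and bounded original reward $p$, the condition $\rho>\max_j|\mathsf Y_j|\operatorname{osc}(p)$ already gives uniqueness and optimality. This avoids the exponential loss in the static reduction (Corollary 1).
3. The worst-case threshold for the asynchronous algorithm is $(1+o(1))\Lambda\sqrt{N/(8\ln N)}$ (Theorem 3). Thus the two theorems of [6], proved there under one condition, have different thresholds.
4. If only $\lambda=\max_i\lambda_i$ is known, the factor $N-1$ can be replaced by an explicit optimal constant $c_N\sim\sqrt{2N/\pi}$ (Corollary 2). This follows from Theorem 4, which covers all lower semicontinuous strongly convex regularizers and extends both theorems of [6] to Borel action spaces, for policies with densities.

The sufficient conditions are proved for the model of Section II, and all counterexamples are finite. We do not obtain a closed form for $\kappa_N$ when $N\geq3$, and we do not claim that $1.43$ is optimal.

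Sections II and III set up the model. Section IV studies the best response operator, and Section V the asynchronous algorithm. Section VI treats general regularizers, and Section VII concludes.

## II. Unregularized Stochastic Team Model

There are $N\ge2$ agents. The state space $\mathsf X$, the observation spaces $\mathsf Y_i$ and the action spaces $\mathsf U_i$ are Borel. The state $X$ has law $\mathbb P$, and

$$Y_i\sim f_i(y_i,X,\mathbf U^{1:i-1})\,\pi_i(dy_i),$$

where $\pi_i$ is a probability measure. The team is *static* if no $f_i$ depends on the actions.

We fix a probability measure $\mu_i$ on $\mathsf U_i$, and let $\Delta_i\subset L_1(\mu_i)$ be the set of probability densities. A policy $\boldsymbol\gamma=(\gamma_1,\dots,\gamma_N)$ consists of jointly measurable functions $\gamma_i(u_i|y_i)$ with $\gamma_i(\cdot|y_i)\in\Delta_i$. Policies that agree almost everywhere are identified, and $\|\cdot\|_{L_1}$ is the norm of $L_1(\mu_i\otimes\pi_i)$. Finite spaces with uniform $\pi_i$ and $\mu_i$ give the model of [6].

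### A. Static Reduction

For a measurable reward $p\ge0$, let $J(\boldsymbol\gamma)=E^{\boldsymbol\gamma}[p(X,\mathbf Y,\mathbf U)]$. Write $\pi=\bigotimes_i\pi_i$ and $\mu=\bigotimes_i\mu_i$. A superscript $-j$ omits the $j$th factor. As in [3], [6],

$$J(\boldsymbol\gamma)=\int r\prod_i\gamma_i\,d\mu\,d\pi,\qquad r(\mathbf y,\mathbf u):=\int p\prod_if_i\,d\mathbb P .$$

We assume throughout that $r$ is bounded. With $\operatorname{osc}=\sup-\inf$, put

$$\Lambda:=\sup_{\mathbf y}\operatorname{osc}_{\mathbf u}r,\qquad \lambda_j:=\sup_{\mathbf y,\mathbf u^{-j}}\operatorname{osc}_{u_j}r .$$

### B. Inequalities for Independent Variables

We use Pinsker's inequality $\|\delta-\delta'\|_1^2\le2\int\delta\ln(\delta/\delta')$. We also use Hoeffding's inequality [11]: a sum of $n$ independent variables, each in an interval of length $c$, exceeds its mean by $s>0$ with probability at most $e^{-2s^2/(nc^2)}$. Finally, subtracting the midpoint of the range of $F$ shows that

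$$|E[FZ]|\le\tfrac12\operatorname{osc}(F)\,E|Z|\quad\text{whenever } EZ=0. \tag{2}$$

**Definition 1.** Let $\kappa_N$ be the least constant such that, for all bounded independent mean-zero $Z_1,\dots,Z_N$,

$$\tfrac12E|Q|\le\kappa_N\sum_iEZ_i^2,\qquad Q:=\sum_{i\ne j}Z_iZ_j .$$

The sum defining $Q$ is over ordered pairs. Since $EQ=0$, we have $\frac12E|Q|=EQ_+=EQ_-$.

**Lemma 1.** The sequence $\kappa_N$ is nondecreasing, and

$$\frac12\le\kappa_N\le\sqrt{\frac{N-1}{2N}},\qquad \lim_{N\to\infty}\kappa_N\ge\frac3{2e}>0.55 .$$

*Proof.* Monotonicity follows by taking $Z_N=0$, and two random signs give $\kappa_2\ge1/2$. The upper bound follows from

$$EQ^2=2\sum_{i\ne j}EZ_i^2\,EZ_j^2\le2\Big(1-\frac1N\Big)\Big(\sum_iEZ_i^2\Big)^2 .$$

For centered Bernoulli$(1/N)$ variables, $\sum_iEZ_i^2\to1$, and $Q$ converges in law to $(K-1)^2-K$, where $K$ is Poisson with mean one. This limit equals $-1$ when $K\in\{1,2\}$, an event of probability $3/(2e)$. ∎

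The last constant is familiar from Poisson approximation; see Roos [12].

## III. Regularized Stochastic Team Model

Following [6], the regularized reward is

$$J^{\mathsf{reg}}(\boldsymbol\gamma):=J(\boldsymbol\gamma)-\sum_i\int\Omega_i(\gamma_i(\cdot|y_i))\,\pi_i(dy_i).$$

A policy is *optimal* if it maximizes $J^{\mathsf{reg}}$. It is *person-by-person optimal* if no single agent can increase $J^{\mathsf{reg}}$. Until Section VI, we take

$$\Omega_i(\delta)=\rho_i\int\delta\ln\delta\,d\mu_i,\qquad\rho_i>0. \tag{3}$$

By Pinsker's inequality, $\Omega_i$ is $\rho_i$-strongly convex, so $\rho_i$ has the same meaning as in (1). We write

$$\mathsf D(\boldsymbol\xi\|\boldsymbol\gamma):=\sum_i\rho_i\int\xi_i\ln(\xi_i/\gamma_i)\,d\mu_i\,d\pi_i .$$

Let $q_j^{\boldsymbol\gamma}(y_j):=E^{\boldsymbol\gamma}[f_j(y_j,X,\mathbf U^{1:j-1})]$ be the density of $Y_j$ under $\boldsymbol\gamma$. The size of the reward can be measured in either the reduced or the original model.

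**Assumption 1.** For some $\varepsilon>0$, one of the following holds.

**(R)** There is a measurable $\omega(\mathbf y)\ge\operatorname{osc}_{\mathbf u}r(\mathbf y,\cdot)$ with $\int\omega\,d\pi^{-j}\le\varepsilon\rho_j$ for all $j,y_j$. In this case, put $\theta:=\kappa_N\varepsilon$.

**(O)** The reward $p$ is bounded, and $\operatorname{osc}(p)\,q_j^{\boldsymbol\gamma}(y_j)\le\varepsilon\rho_j$ for all $j,y_j,\boldsymbol\gamma$. In this case, put $\theta:=\varepsilon$.

Note that (R) holds whenever $\varepsilon\ge\Lambda/\min_j\rho_j$. In a static team, (O) implies (R) with the same $\varepsilon$, by taking $\omega=\operatorname{osc}(p)\int\prod_if_i\,d\mathbb P$.

## IV. Best Response Operator

For a bounded function $\phi$ on $\mathsf U_j$, let $\mathsf s(\phi):=e^\phi/\int e^\phi d\mu_j$. We apply $\mathsf s$ separately for each agent and each observation. Define

$$G_j(\boldsymbol\gamma)(y_j,u_j):=\int r\prod_{i\ne j}\gamma_i\,d\mu^{-j}d\pi^{-j},\qquad \mathsf B_j(\boldsymbol\gamma):=\mathsf s\big(G_j(\boldsymbol\gamma)/\rho_j\big).$$

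Both depend only on $\boldsymbol\gamma^{-j}$. The terms of $J^{\mathsf{reg}}$ that involve $\gamma_j$ add up to a constant minus $\rho_j\int\gamma_j\ln(\gamma_j/\mathsf B_j(\boldsymbol\gamma))$. Hence $\mathsf B_j$ is the best response map, and the person-by-person optimal policies of finite regularized reward are the fixed points of $\mathsf B=(\mathsf B_1,\dots,\mathsf B_N)$. We reserve the term for policies of finite regularized reward.

Call a tuple $\mathbf h$ of bounded measurable functions $h_i(y_i,u_i)$ *$\boldsymbol\gamma$-centered* if $\int h_i\gamma_i\,d\mu_i=0$ for all $i,y_i$. For such tuples, set

$$\|\mathbf h\|_{\boldsymbol\gamma}^2:=\sum_i\rho_i\int h_i^2\gamma_i\,d\mu_i\,d\pi_i,\qquad \mathsf H_{\boldsymbol\gamma}(\mathbf h,\mathbf g):=\sum_{i\ne j}\int r\,h_jg_i\prod_l\gamma_l\,d\mu\,d\pi .$$

The next result bounds all interactions together, rather than one pair of agents at a time.

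**Proposition 1.** Under Assumption 1, every policy $\boldsymbol\gamma$ satisfies:

(a) $\operatorname{osc}_{u_j}G_j(\boldsymbol\gamma)(y_j,\cdot)\le\varepsilon\rho_j$ for all $j,y_j$;

(b) $|\mathsf H_{\boldsymbol\gamma}(\mathbf h,\mathbf g)|\le\theta\|\mathbf h\|_{\boldsymbol\gamma}\|\mathbf g\|_{\boldsymbol\gamma}$ for all $\boldsymbol\gamma$-centered $\mathbf h,\mathbf g$.

*Proof.* The form $\mathsf H_{\boldsymbol\gamma}$ is symmetric and bilinear. By polarization, it suffices to prove (b) for $\mathbf g=\mathbf h$.

Suppose (R) holds. Part (a) is immediate. Fix $\mathbf y$. Under the density $\prod_l\gamma_l(\cdot|y_l)$, the variables $h_i(y_i,U_i)$ are independent with mean zero. By (2) and Definition 1,

$$\Big|\int r\sum_{i\ne j}h_ih_j\prod_l\gamma_l\,d\mu\Big|\le\kappa_N\,\omega(\mathbf y)\sum_i\int h_i^2\gamma_i\,d\mu_i .$$

The $i$th integral on the right depends only on $y_i$. Integrating against $\pi$ and using (R) gives (b).

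Suppose (O) holds. Then $G_j(\boldsymbol\gamma)(y_j,u_j)$ is the integral of $p$ against the positive measure $\prod_if_i\prod_{i\ne j}\gamma_i\,d\mathbb P\,d\mu^{-j}d\pi^{-j}$. Integrating out Agents $N,N-1,\dots,j+1$ shows that its mass is $q_j^{\boldsymbol\gamma}(y_j)$, whatever $u_j$ is. This proves (a).

In the original model, the variables $Z_i=h_i(Y_i,U_i)$ satisfy $E^{\boldsymbol\gamma}[Z_i\mid X,\mathbf Y^{1:i},\mathbf U^{1:i-1}]=0$, so they are orthogonal. With $S=\sum_iZ_i$ and $V=\sum_iZ_i^2$, we have

$$E^{\boldsymbol\gamma}S^2=E^{\boldsymbol\gamma}V,\qquad \mathsf H_{\boldsymbol\gamma}(\mathbf h,\mathbf h)=E^{\boldsymbol\gamma}[(p-\inf p)S^2]-E^{\boldsymbol\gamma}[(p-\inf p)V].$$

Both terms on the right lie between zero and

$$\operatorname{osc}(p)\,E^{\boldsymbol\gamma}V=\operatorname{osc}(p)\sum_i\int h_i^2\gamma_iq_i^{\boldsymbol\gamma}\,d\mu_i\,d\pi_i\le\varepsilon\|\mathbf h\|_{\boldsymbol\gamma}^2 .$$

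This proves (b). ∎

**Lemma 2.** Under Assumption 1, the remainder

$$\mathsf R(\boldsymbol\xi,\boldsymbol\gamma):=J(\boldsymbol\xi)-J(\boldsymbol\gamma)-\sum_j\int G_j(\boldsymbol\gamma)(\xi_j-\gamma_j)\,d\mu_j\,d\pi_j$$

satisfies $|\mathsf R(\boldsymbol\xi,\boldsymbol\gamma)|\le\theta\,\mathsf D(\boldsymbol\xi\|\boldsymbol\gamma)$.

*Proof.* For $0<t<1$, let $\boldsymbol\gamma^t=\boldsymbol\gamma+t(\boldsymbol\xi-\boldsymbol\gamma)$ and $h_i^t=(\xi_i-\gamma_i)/\gamma_i^t$, with $0/0=0$. Then $\mathbf h^t$ is bounded and $\boldsymbol\gamma^t$-centered. The polynomial $t\mapsto J(\boldsymbol\gamma^t)$ has second derivative $\mathsf H_{\boldsymbol\gamma^t}(\mathbf h^t,\mathbf h^t)$. Taylor's formula and Proposition 1 give

$$|\mathsf R(\boldsymbol\xi,\boldsymbol\gamma)|\le\theta\int_0^1(1-t)\|\mathbf h^t\|_{\boldsymbol\gamma^t}^2\,dt=\theta\,\mathsf D(\boldsymbol\xi\|\boldsymbol\gamma).$$

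The equality uses $\int_0^1\frac{(1-t)(b-a)^2}{a+t(b-a)}\,dt=b\ln\frac ba-b+a$ for $a,b\ge0$. ∎

We also record an interpolation formula. For bounded $\phi,\psi$ on $\mathsf U_i$, put $\delta^t=\mathsf s(\psi+t(\phi-\psi))$, $0\le t\le1$. Then

$$\frac{d}{dt}\delta^t=g^t\delta^t,\qquad g^t:=\phi-\psi-\int(\phi-\psi)\delta^t\,d\mu_i. \tag{4}$$

If $\phi$ and $\psi$ have oscillation at most $\varepsilon$, so does $\ln\delta^t$. In that case, writing $\|\cdot\|_2$ for the norm of $L_2(\mu_i)$,

$$e^{-\varepsilon}\le\delta^t\le e^\varepsilon,\qquad\int(g^t)^2\delta^t\,d\mu_i\le e^\varepsilon\|\phi-\psi\|_2^2,\qquad\|\delta^1-\delta^0\|_1\le e^{\varepsilon/2}\|\phi-\psi\|_2. \tag{5}$$

We can now state our first main result.

**Theorem 1.** Suppose that Assumption 1 holds with $\theta<1$.

(i) The operator $\mathsf B$ has a unique fixed point $\boldsymbol\gamma^*$. It is the unique optimal policy, and for all $\boldsymbol\xi$,
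$$J^{\mathsf{reg}}(\boldsymbol\gamma^*)-J^{\mathsf{reg}}(\boldsymbol\xi)\ge(1-\theta)\,\mathsf D(\boldsymbol\xi\|\boldsymbol\gamma^*).$$

(ii) If each $\ln\gamma_j^0$ is bounded, the damped iterates $\gamma_j^{k+1}\propto\sqrt{\gamma_j^k\,\mathsf B_j(\boldsymbol\gamma^k)}$ satisfy
$$\mathsf D(\boldsymbol\gamma^*\|\boldsymbol\gamma^k)\le\Big(\frac{1+\theta}2\Big)^k\mathsf D(\boldsymbol\gamma^*\|\boldsymbol\gamma^0).$$

(iii) If moreover $\theta e^\varepsilon<1$, then the iterates $\boldsymbol\gamma^{k+1}=\mathsf B(\boldsymbol\gamma^k)$ satisfy $\|\gamma_j^k-\gamma_j^*\|_{L_1}=O((\theta e^\varepsilon)^k)$ for every $j$ and every initial policy.

*Proof.* (i) Let $\boldsymbol\xi,\boldsymbol\xi'$ have finite regularized reward, and let $\bar{\boldsymbol\xi}$ be their midpoint. Lemma 2 gives

$$2J^{\mathsf{reg}}(\bar{\boldsymbol\xi})-J^{\mathsf{reg}}(\boldsymbol\xi)-J^{\mathsf{reg}}(\boldsymbol\xi')\ge(1-\theta)\big[\mathsf D(\boldsymbol\xi\|\bar{\boldsymbol\xi})+\mathsf D(\boldsymbol\xi'\|\bar{\boldsymbol\xi})\big].$$

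The supremum of $J^{\mathsf{reg}}$ is finite, so Pinsker's inequality shows that a maximizing sequence is Cauchy in $L_1$. Since $J$ is continuous and (3) is lower semicontinuous, the limit is optimal. It is therefore a fixed point of $\mathsf B$.

If each $\ln\gamma_j$ is bounded, then

$$J^{\mathsf{reg}}(\boldsymbol\xi)-J^{\mathsf{reg}}(\boldsymbol\gamma)=\ell(\boldsymbol\xi)-\mathsf D(\boldsymbol\xi\|\boldsymbol\gamma)+\mathsf R(\boldsymbol\xi,\boldsymbol\gamma), \tag{6}$$

where

$$\ell(\boldsymbol\xi):=\sum_j\int\big(G_j(\boldsymbol\gamma)-\rho_j\ln\gamma_j\big)(\xi_j-\gamma_j)\,d\mu_j\,d\pi_j .$$

At any fixed point, $\ln\gamma_j$ is bounded and $G_j(\boldsymbol\gamma)-\rho_j\ln\gamma_j$ does not depend on $u_j$. Thus $\ell=0$, and Lemma 2 gives the stated inequality at every fixed point. Uniqueness follows.

(ii) This iteration is the natural policy gradient method of [10], and we use the relative smoothness argument of [13]. Write $\boldsymbol\gamma=\boldsymbol\gamma^k$ and $\boldsymbol\gamma^+=\boldsymbol\gamma^{k+1}$. Both have bounded logarithms. Up to a function of $y_j$, we have $G_j(\boldsymbol\gamma)-\rho_j\ln\gamma_j=2\rho_j\ln(\gamma_j^+/\gamma_j)$. Hence

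$$\ell(\boldsymbol\gamma^*)-\ell(\boldsymbol\gamma^+)=2\big[\mathsf D(\boldsymbol\gamma^*\|\boldsymbol\gamma)-\mathsf D(\boldsymbol\gamma^*\|\boldsymbol\gamma^+)-\mathsf D(\boldsymbol\gamma^+\|\boldsymbol\gamma)\big].$$

By (6) and Lemma 2,

$$\begin{aligned}0&\le J^{\mathsf{reg}}(\boldsymbol\gamma^*)-J^{\mathsf{reg}}(\boldsymbol\gamma^+)\\&\le\ell(\boldsymbol\gamma^*)-\ell(\boldsymbol\gamma^+)-(1-\theta)\mathsf D(\boldsymbol\gamma^*\|\boldsymbol\gamma)+(1+\theta)\mathsf D(\boldsymbol\gamma^+\|\boldsymbol\gamma)\\&\le(1+\theta)\mathsf D(\boldsymbol\gamma^*\|\boldsymbol\gamma)-2\mathsf D(\boldsymbol\gamma^*\|\boldsymbol\gamma^+).\end{aligned}$$

(iii) Let $\mathcal K$ be the set of tuples $\boldsymbol\phi$ of measurable functions with $\int\phi_i(y_i,\cdot)\,d\mu_i=0$ and $\operatorname{osc}\phi_i(y_i,\cdot)\le\varepsilon$ for all $i,y_i$. We call these functions *logits*, and use the norm $\|\boldsymbol\phi\|^2=\sum_i\rho_i\int\phi_i^2\,d\mu_i\,d\pi_i$. By Proposition 1(a), every value of $\mathsf B$ is $\mathsf s(\boldsymbol\phi)$ for exactly one $\boldsymbol\phi\in\mathcal K$. Define $T:\mathcal K\to\mathcal K$ by $\mathsf s\circ T=\mathsf B\circ\mathsf s$. Thus $T_j(\boldsymbol\phi)$ is $G_j(\mathsf s(\boldsymbol\phi))/\rho_j$ minus its $\mu_j$-mean.

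Take $\boldsymbol\phi,\boldsymbol\psi\in\mathcal K$ and put $\mathbf w=T(\boldsymbol\phi)-T(\boldsymbol\psi)$. Let $\boldsymbol\gamma^t=\mathsf s(\boldsymbol\psi+t(\boldsymbol\phi-\boldsymbol\psi))$, let $\mathbf g^t$ be given by (4), and let $h_j^t=w_j/\gamma_j^t$. Both $\mathbf g^t$ and $\mathbf h^t$ are $\boldsymbol\gamma^t$-centered. Since $w_j$ has $\mu_j$-mean zero,

$$\|\mathbf w\|^2=\sum_j\int w_j\big(G_j(\boldsymbol\gamma^1)-G_j(\boldsymbol\gamma^0)\big)\,d\mu_j\,d\pi_j=\int_0^1\mathsf H_{\boldsymbol\gamma^t}(\mathbf h^t,\mathbf g^t)\,dt .$$

By (5), $\|\mathbf h^t\|_{\boldsymbol\gamma^t}\le e^{\varepsilon/2}\|\mathbf w\|$ and $\|\mathbf g^t\|_{\boldsymbol\gamma^t}\le e^{\varepsilon/2}\|\boldsymbol\phi-\boldsymbol\psi\|$. Proposition 1(b) now gives $\|\mathbf w\|\le\theta e^\varepsilon\|\boldsymbol\phi-\boldsymbol\psi\|$. The logit $\boldsymbol\phi^*$ of $\boldsymbol\gamma^*$ is fixed by $T$, so the claim follows from the last inequality in (5). ∎

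**Corollary 1.**

(a) Conclusions (i) and (ii) hold if $\rho_j>\kappa_N\Lambda$ for all $j$, and in particular if all $\rho_j\ge\Lambda/\sqrt2$. Conclusion (iii) holds if all $\rho_j\ge1.43\Lambda$.

(b) Suppose that $p$ is bounded and each $\mathsf Y_j$ is finite, with $\pi_j$ uniform. Conclusions (i) and (ii) hold if $\rho_j>|\mathsf Y_j|\operatorname{osc}(p)$ for all $j$. Conclusion (iii) holds if $\rho_j\ge1.8\,|\mathsf Y_j|\operatorname{osc}(p)$ for all $j$.

*Proof.* For (a), use (R), Lemma 1 and $0.7e^{0.7}<\sqrt2$. For (b), use (O), $q_j^{\boldsymbol\gamma}\le|\mathsf Y_j|$ and $0.56e^{0.56}<1$. ∎

**Example 1.** Let $X$ be a uniform bit. Each agent observes $X$ through an independent channel that flips it with probability $1/4$. Actions are bits, and $p=\mathbf 1\{u_1+\dots+u_N=x\bmod2\}$. Evaluating $r$ at $\mathbf y=\mathbf 0$ gives $\lambda_i\ge(3^N-1)/2^{N+1}$. For a common weight, $\alpha(P)<1$ therefore requires

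$$\rho>(N-1)(3^N-1)/2^{N+2}.$$

However, the team is static and $q_j^{\boldsymbol\gamma}=1$, so (R) holds with $\varepsilon=1/\rho$. All conclusions of Theorem 1 hold for $\rho\ge1.43$.

We next show that $\kappa_N$ is the exact threshold. Call a team *elementary* if it has no observations, finite action spaces, uniform $\mu_i$, and a common weight $\rho$.

**Lemma 3.** Let $Z_1,\dots,Z_N$ be independent, mean-zero and finitely valued. Let $r_0$ be a function on the product of their supports such that

$$E[r_0(\mathbf Z)\,Q]>\rho\sum_iEZ_i^2. \tag{7}$$

Then some elementary team with weight $\rho$ has a person-by-person optimal policy that is not optimal. Its values of $\Lambda$ and $\max_i\lambda_i$ are at most those of $r_0$.

*Proof.* By (7), $r_0$ is not constant. Multiply it by a factor slightly less than one, so that (7) persists and both oscillations strictly decrease.

Let $\nu_j$ be the law of $Z_j$, and take its support as $\mathsf U_j$. For the moment, choose the reference measures

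$$\mu_j(z)\propto\nu_j(z)\exp\big(-E[r_0(\mathbf Z)\mid Z_j=z]/\rho\big).$$

The policy with action laws $\nu_j$ is then a fixed point of $\mathsf B$. Along the laws $\nu_j(z)(1+tz)$, the second derivative of $J^{\mathsf{reg}}$ at $t=0$ is $E[r_0Q]-\rho\sum_iEZ_i^2>0$. Hence this policy is not optimal.

Now replace $\mu_j$ by a nearby positive rational probability vector $\tilde\mu_j$, and add $\rho\sum_j\ln(\mu_j(u_j)/\tilde\mu_j(u_j))$ to the reward. This leaves $J^{\mathsf{reg}}$ unchanged as a function of the action laws. For close enough approximations, the required oscillation bounds still hold.

Finally, replace each action $z$ by a number of copies proportional to $\tilde\mu_j(z)$, and use the uniform measure on the copies. Lifting densities to the copies preserves both $J^{\mathsf{reg}}$ and fixed points of $\mathsf B$. Adding a constant makes the reward nonnegative. ∎

**Theorem 2.** For every $N\ge2$ and $0<\rho<\kappa_N$, some elementary team with $\Lambda\le1$ and weight $\rho$ has a person-by-person optimal policy that is not optimal. In particular, $\mathsf B$ has at least two fixed points.

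*Proof.* By Definition 1, there are $Z_i$ with $EQ_+>\rho\sum_iEZ_i^2$. They can be taken finitely valued, by approximating each in $L_2$ by its conditional expectation on a finite partition of its range. Apply Lemma 3 with $r_0=\mathbf 1\{Q>0\}$. An optimal policy exists by compactness, and is a second fixed point. ∎

## V. Asynchronous Iterative Algorithm

We now consider the algorithm of Bertsekas [14], in the form used in [6]. Every agent stores its own policy and a record of the policy of each other agent. The initial memories are arbitrary. When Agent $j$ *computes*, it replaces its own policy by the best response to its records. When Agent $i$ *transmits* to Agent $j$, its current policy overwrites the corresponding record of Agent $j$.

**Assumption 2.** The schedule is fair: every agent computes infinitely often, and transmits infinitely often to every other agent.

Different agents now respond to different joint policies, so Proposition 1(b) no longer applies. The next lemma replaces it. Let $U_i\sim\mu_i$ be independent. For $i\ne j$, let $\delta_{ji}\in\Delta_i$ and let $g_{ji}$ be a bounded function on $\mathsf U_i$, with

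$$\operatorname{osc}\ln\delta_{ji}\le\varepsilon,\qquad\int g_{ji}\delta_{ji}\,d\mu_i=0,\qquad\sum_{i:\,i\ne j}\int g_{ji}^2\delta_{ji}\,d\mu_i\le K^2 .$$

Put $L_j=\prod_{i\ne j}\delta_{ji}(U_i)$ and $S_j=\sum_{i\ne j}g_{ji}(U_i)$. Let $w_j=w_j(U_j)$ be bounded with mean zero, and put $\sigma^2=\sum_jEw_j^2$.

**Lemma 4.** Fix $\eta\in(0,1)$. If $\varepsilon^2\le(1-\eta)\,8\ln N/N$ and $N$ is sufficiently large, depending only on $\eta$, then

$$E\Big|\sum_jw_jL_jS_j\Big|\le\beta_N\sqrt N\,\sigma K,\qquad\beta_N:=N^{-\eta^2/32}+3N^{-\eta/4}\sqrt{\ln N}.$$

*Proof.* See Appendix A. ∎

Our second main result locates the asynchronous threshold, including its constant.

**Theorem 3.** For every $\eta\in(0,1)$ there is $N_0$ such that the following hold for all $N\ge N_0$.

(i) Suppose that (R) holds with $\varepsilon^2\le(1-\eta)\,8\ln N/N$, and that Assumption 2 holds. Then all stored policies converge in $L_1$ to the corresponding components of $\boldsymbol\gamma^*$.

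(ii) If $\rho^{-2}\ge(1+\eta)\,8\ln N/N$, there are an elementary team with weight $\rho$, two actions per agent and $0\le r\le1$, a periodic fair schedule, and initial memories for which the algorithm does not converge.

*Proof.* (i) For large $N$, Theorem 1 applies and gives $\boldsymbol\gamma^*=\mathsf s(\boldsymbol\phi^*)$. From some time on, all stored policies are best responses, and so have logits. For such a time $t$, let

$$d_i^t(y_i):=\sup\|\phi_i(y_i,\cdot)-\phi_i^*(y_i,\cdot)\|_2,\qquad\|\mathbf d^t\|^2:=\sum_i\rho_i\int(d_i^t)^2\,d\pi_i .$$

The supremum runs over the logits of all policies of Agent $i$ stored anywhere at times $\ge t$. There are countably many, so $d_i^t$ is measurable. It is also bounded and nonincreasing in $t$.

By Assumption 2, there is $t'>t$ such that every policy stored at a time $\ge t'$ was computed from records held at a time $\ge t$. Enumerate the computations that produced these policies. For each $j,y_j$, choose the first computation of Agent $j$ whose output logit at $y_j$ is at distance at least $d_j^{t'}(y_j)/2$ from $\phi_j^*(y_j,\cdot)$. This choice is measurable. Denote its input by $\boldsymbol\phi^{j,y_j}$, and put

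$$w_j(y_j,\cdot):=T_j(\boldsymbol\phi^{j,y_j})(y_j,\cdot)-\phi_j^*(y_j,\cdot).$$

Then $\|\mathbf d^{t'}\|\le2\|\mathbf w\|$.

Fix $\mathbf y$ and $s\in[0,1]$. Let $\delta_{ji}$ and $g_{ji}$ be given by (4), at parameter $s$, along the segment from $\phi_i^*(y_i,\cdot)$ to $\phi_i^{j,y_j}(y_i,\cdot)$. Differentiating as in the proof of Theorem 1(iii), we obtain

$$\|\mathbf w\|^2=\int_0^1\!\!\int E\Big[r(\mathbf y,\mathbf U)\sum_jw_jL_jS_j\Big]\pi(d\mathbf y)\,ds .$$

By (5), Lemma 4 applies with

$$K(\mathbf y)^2=e^\varepsilon\sum_id_i^t(y_i)^2,\qquad\sigma(\mathbf y)^2=\sum_j\|w_j(y_j,\cdot)\|_2^2 .$$

Each $w_jL_jS_j$ has mean zero, because $L_jS_j$ does not depend on $U_j$. By (2), the Cauchy–Schwarz inequality and (R),

$$\|\mathbf w\|^2\le\tfrac12\beta_N\sqrt N\int\omega\,\sigma K\,d\pi\le\tfrac12\beta_N\sqrt N\,\varepsilon e^{\varepsilon/2}\,\|\mathbf w\|\,\|\mathbf d^t\| .$$

Hence $\|\mathbf d^{t'}\|\le\beta_Ne^{\varepsilon/2}\sqrt{8\ln N}\,\|\mathbf d^t\|\le\frac12\|\mathbf d^t\|$ for large $N$. It follows that $\|\mathbf d^t\|\to0$, and (5) gives convergence in $L_1$.

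(ii) We use the pattern of fresh and stale records as a codeword that identifies the agent who is computing.

Let $\mathsf U_i=\{-1,1\}$ and $a=\tanh(1/(2\rho))$. For large $N$, we have $Na^2/2\ge(1+\eta/2)\ln N$. Fix $\zeta\in(0,1/8)$ with $(1-4\zeta)^2(1+\eta/2)>1$, and put $I=[(1-\zeta)a,a]$. For large $N$, there are $c^1,\dots,c^N\in\{-1,1\}^N$ with $|\langle c^j,c^l\rangle|\le\zeta N/2$ for $j\ne l$. Indeed, a random choice works by Hoeffding's inequality and a union bound.

For $s=\pm1$, say that $(l,s)$ *matches* $\mathbf u$ if $s\langle c^l,\mathbf u\rangle\ge(1-2\zeta)aN$. Define $r(\mathbf u)=(1+su_l)/2$ if $(l,s)$ is the only match, and $r(\mathbf u)=1/2$ if there is no unique match.

*Claim.* If Agent $j$'s record of each $i\ne j$ has mean in $sc_i^jI$, then its best response has mean in $sI$.

To prove this, fix $u_j$ and draw the other actions according to the records. For large $N$,

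$$E[s\langle c^j,\mathbf U\rangle]\ge(1-\zeta)aN-2\ge(1-\tfrac32\zeta)aN,$$

$$|E\langle c^l,\mathbf U\rangle|\le\tfrac12\zeta aN+\zeta aN+2\le2\zeta aN\qquad(l\ne j).$$

By Hoeffding's inequality, $(j,s)$ is the only match except with probability at most

$$e^{-\zeta^2a^2N/8}+2Ne^{-(1-4\zeta)^2a^2N/2}.$$

This is at most $\zeta/2$ for large $N$, uniformly in $\rho$. Thus $x:=G_j(s)-G_j(-s)$ lies in $[1-\zeta,1]$. The best response has mean $s\tanh(x/(2\rho))$, which lies in $sI$ by concavity of $\tanh$ on $[0,\infty)$. This proves the claim.

The schedule consists of sweeps $n=1,2,\dots$, in which Agents $1,\dots,N$ take turns. In its turn, Agent $i$ does the following:

1. It transmits to each $j>i$ with $c_i^j=-1$, and to each $j<i$ with $c_i^j=1$.
2. It computes.
3. It transmits to the remaining agents.

Initially, every agent's own policy has mean $a$, and Agent $j$'s record of $i$ has mean $-c_i^ja$.

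We show by induction over the turns that Agent $j$ computes a policy with mean in $(-1)^nI$ in sweep $n$. Its record of $i<j$ was sent in sweep $n$. Its record of $i>j$ was sent in sweep $n-1$, or is the initial record if $n=1$. In every case, the transmission rule places the mean of that record in $(-1)^nc_i^jI$. The claim completes the induction. Since $I$ is bounded away from zero, the policies do not converge. ∎

By scaling, the worst-case threshold among teams with oscillation $\Lambda$ is

$$\rho=(1+o(1))\,\Lambda\sqrt{\frac N{8\ln N}} .$$

After the first sweep in part (ii), no record is more than one update old. Even so, the algorithm fails, including for weights $\rho\ge1.43$ at which the synchronous iteration converges. For linear iterations, a gap between synchronous and asynchronous convergence is classical [15].

## VI. Extension to General Regularizers

In this section, each $\Omega_j:\Delta_j\to[0,\infty]$ is lower semicontinuous, not identically infinite, and $\rho_j$-strongly convex:

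$$\Omega_j(t\delta+(1-t)\delta')\le t\Omega_j(\delta)+(1-t)\Omega_j(\delta')-\tfrac{\rho_j}2t(1-t)\|\delta-\delta'\|_1^2\qquad(0<t<1).$$

In this class, the factor $N-1$ of [6] cannot be reduced.

**Example 2.** Take no observations, $\mathsf U_i=\{-1,1\}$ and $r=(1+\prod_iu_i)/2$, so that $\Lambda=\lambda_i=1$. Suppose $\rho<(N-1)/2$. Choose $z\in(0,1)$ with $(N-1)z^{N-2}/2>\rho$, and put $z_0=z-z^{N-1}/(2\rho)$. Let $\Omega_i=\frac\rho2(z_i-z_0)^2$, where $z_i$ is the mean action. This is $\rho$-strongly convex. The policy $z_1=\dots=z_N=z$ is person-by-person optimal. It is not optimal, since the second derivative along the diagonal is $N[(N-1)z^{N-2}/2-\rho]>0$.

The condition can nevertheless be weakened when some agents use entropy. Let $\mathcal E$ be the possibly empty set of agents with regularizer (3). For nonnegative numbers $(v_i)$, define

$$\mathsf M((v_i)):=\sup E\Big|\sum_iZ_i\Big|,$$

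where the $Z_i$ are independent and mean-zero, and $Z_i$ lies in an interval of length $2v_i$. This function is monotone and positively homogeneous, and $\mathsf M((v_i))\le(\sum_iv_i^2)^{1/2}\le\sum_iv_i$.

**Theorem 4.** Suppose that there are $v_1,\dots,v_N>0$ such that, for every $j$,

$$\frac{\lambda_j}{2\rho_j}\,A_j<v_j,\qquad A_j:=\sum_{i\notin\mathcal E,\ i\ne j}v_i+\mathsf M\big((v_i)_{i\in\mathcal E\setminus\{j\}}\big). \tag{8}$$

Then the best response operator has a unique fixed point, and this policy is optimal. The best response iterates converge to it in $L_1$, and so does the asynchronous algorithm under Assumption 2. Condition (8) holds whenever $\alpha(P)<1$.

*Proof.* For bounded $\varphi$ on $\mathsf U_j$, consider $\delta\mapsto\int\varphi\delta\,d\mu_j-\Omega_j(\delta)$. By strong convexity, maximizing sequences are Cauchy, so there is a unique maximizer $\mathsf b_j(\varphi)$. Any $\delta$ falls short of the maximum by at least $\frac{\rho_j}2\|\delta-\mathsf b_j(\varphi)\|_1^2$. Adding this inequality for $\varphi$ and $\varphi'$, and using (2), gives

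$$\|\mathsf b_j(\varphi)-\mathsf b_j(\varphi')\|_1\le\frac{\operatorname{osc}(\varphi-\varphi')}{2\rho_j}. \tag{9}$$

If $\varphi(y_j,u_j)$ is jointly measurable, then $\mathsf b_j(\varphi(y_j,\cdot))$ has a jointly measurable version. To see this, fix a countable dense subset of the graph of $\Omega_j$ in $L_1(\mu_j)\times\mathbb R$. For each $y_j$, take its first element within $4^{-k}$ of the maximum. These densities converge geometrically in $L_1$, and hence $\mu_j$-almost everywhere. Thus the best response operator $\mathsf B=\mathsf b\circ G$ is well defined.

On tuples of bounded measurable functions $\varphi_j(y_j,u_j)$, modulo functions of $y_j$, use the complete metric

$$d(\boldsymbol\varphi,\boldsymbol\varphi'):=\max_j\sup_{y_j}\frac{\operatorname{osc}_{u_j}(\varphi_j-\varphi_j')}{2\rho_jv_j}.$$

Let $\boldsymbol\gamma=\mathsf b(\boldsymbol\varphi)$, $\boldsymbol\gamma'=\mathsf b(\boldsymbol\varphi')$ and $d=d(\boldsymbol\varphi,\boldsymbol\varphi')$. We claim that for each $\mathbf y$,

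$$\Big\|\prod_{i\ne j}\gamma_i(\cdot|y_i)-\prod_{i\ne j}\gamma_i'(\cdot|y_i)\Big\|_1\le A_j\,d .$$

Replace the factors outside $\mathcal E$ one at a time. By (9), each replacement costs at most $v_id$. For $i\in\mathcal E$, we have $\mathsf b_i(\varphi_i)=\mathsf s(\varphi_i/\rho_i)$, and we move these factors simultaneously along (4). The derivative of their product has $L_1$ norm $E|\sum_ig_i^t|$. Here the $g_i^t$ are independent and mean-zero under that product, with oscillation at most $2v_id$. The definition of $\mathsf M$ proves the claim.

Changing $u_j$ changes $r$ by at most $\lambda_j$. Therefore $\operatorname{osc}_{u_j}(G_j(\boldsymbol\gamma)-G_j(\boldsymbol\gamma'))\le\lambda_jA_jd$, and by (8) the map $G\circ\mathsf b$ is a contraction. If $\boldsymbol\varphi^*$ is its fixed point, then $\boldsymbol\gamma^*=\mathsf b(\boldsymbol\varphi^*)$ is the unique fixed point of $\mathsf B$. The iterates converge by (9).

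In the asynchronous algorithm, every stored policy of Agent $j$ eventually has the form $\mathsf b_j(\varphi_j)$. Take $t,t'$ as in the proof of Theorem 3(i). Since $d$ is a maximum over agents, the largest distance of a stored $\varphi_j$ from $\varphi_j^*$ never increases, and it shrinks by the contraction factor between $t$ and $t'$. This is the argument of [14]. With (9), it gives convergence uniformly in the observations.

To prove optimality, start from any policy $\boldsymbol\xi$ and let the agents compute in cyclic order, transmitting immediately. The regularized reward never decreases, and the policies converge to $\boldsymbol\gamma^*$. Lower semicontinuity and Fatou's lemma give $J^{\mathsf{reg}}(\boldsymbol\gamma^*)\ge J^{\mathsf{reg}}(\boldsymbol\xi)$.

Finally, let $P'$ have zero diagonal and $P'(j,i)=\lambda_j/(2\rho_j)$ for $i\neq j$. The matrices $P$ and $P'$ are products of the same two matrices in opposite orders, so $\alpha(P')=\alpha(P)$. If this is less than one, then $v=\sum_{k\ge0}(P')^k\mathbf 1$ is positive and satisfies $P'v<v$. This implies (8). ∎

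For $m=\lfloor N/2\rfloor$ and $b=m/N$, define

$$c_N:=4Nb(1-b)\binom Nmb^m(1-b)^{N-m}.$$

Thus $c_2=1$, $c_3=32/27$, $c_4=3/2$, and $c_N\sim\sqrt{2N/\pi}$.

**Corollary 2.** If all regularizers have the form (3) and $\rho_j>c_N\lambda_j/2$ for all $j$, then the conclusions of Theorem 4 hold. Conversely, if $0<\rho<c_N\lambda/2$, some elementary team with weight $\rho$ and $\max_i\lambda_i\le\lambda$ has a person-by-person optimal policy that is not optimal.

*Proof.* See Appendix B. ∎

## VII. Conclusion

For a reduced reward of given oscillation, the entropy weight needed for person-by-person optimality to imply optimality stays bounded as the team grows. The same is true of the weight needed for the synchronous best response iteration. Convergence under all fair asynchronous schedules instead requires a weight of order $\sqrt{N/\ln N}$ in the worst case.

Two questions remain. We have located $\lim_N\kappa_N$ only between $3/(2e)$ and $1/\sqrt2$. We also do not know whether the undamped iteration converges throughout the range $\rho>\kappa_N\Lambda$.

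## Appendix

### A. Proof of Lemma 4

We truncate the likelihood ratios, as in strong converse proofs for channel coding [16]. Put $A=N^{1-\eta/2}$, $\bar L_j=\min(L_j,A)$ and $F_j=\bar L_jS_j$.

*The tail.* Suppose $\operatorname{osc}\ln\delta\le\varepsilon$. The function $\psi(t)=\ln\int e^{t\ln\delta}\,d\mu_i$ satisfies $\psi''\le\varepsilon^2/4$, because $\psi''$ is a variance of $\ln\delta$. Hence

$$\int\delta\ln\delta\,d\mu_i=\int_0^1t\psi''(t)\,dt\le\varepsilon^2/8 .$$

Under the law with density $L_j$, the variable $\ln L_j$ is therefore a sum of independent terms of range at most $\varepsilon$, with total mean at most $(1-\eta)\ln N$. Hoeffding's inequality gives

$$E[L_j\mathbf 1\{L_j>A\}]\le\exp\Big(-\frac{\eta^2\ln^2N}{2N\varepsilon^2}\Big)\le N^{-\eta^2/16}.$$

Also, $E[L_jS_j^2]\le K^2$, and $w_j$ is independent of $(L_j,S_j)$. By the Cauchy–Schwarz inequality,

$$\sum_jE|w_j(L_j-\bar L_j)S_j|\le\sqrt N\,\sigma K\,N^{-\eta^2/32}. \tag{10}$$

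*The truncated sum.* We use a discrete form of the usual second-moment bound for Skorohod integrals. Let $E_l$ integrate out $U_l$, and let $D_lF=F-E_lF$. For $j\ne l$,

$$E[w_jw_lF_jF_l]=E[w_jw_l(D_lF_j)(D_jF_l)].$$

Indeed, in $w_jw_l(E_lF_j)F_l$ only the factor $w_l$ depends on $U_l$, and in $w_jw_l(D_lF_j)(E_jF_l)$ only $w_j$ depends on $U_j$. Both products thus have mean zero. Using $2xy\le x^2+y^2$ and the independence of $w_j$ and $D_lF_j$, we get

$$E\Big(\sum_jw_jF_j\Big)^2\le\sum_jEw_j^2\Big(EF_j^2+\sum_{l\ne j}E(D_lF_j)^2\Big). \tag{11}$$

First, $EF_j^2\le A\,E[L_jS_j^2]\le AK^2$. Next, let a prime denote replacement of $U_l$ by an independent copy. Then $E(D_lF_j)^2=\frac12E(F_j-F_j')^2$, and

$$F_j-F_j'=(\bar L_j-\bar L_j')S_j+\bar L_j'(g_{jl}-g_{jl}').$$

Since $L_j'/L_j\in[e^{-\varepsilon},e^\varepsilon]$, we have $|\bar L_j-\bar L_j'|\le(e^\varepsilon-1)\bar L_j$. Since $1\le e^\varepsilon\delta_{jl}$, we have

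$$E[L_j'(g_{jl}-g_{jl}')^2]\le e^\varepsilon E[\delta_{jl}\delta_{jl}'(g_{jl}-g_{jl}')^2]=2e^\varepsilon\int g_{jl}^2\delta_{jl}\,d\mu_l .$$

Consequently,

$$E(D_lF_j)^2\le(e^\varepsilon-1)^2AK^2+2e^\varepsilon A\int g_{jl}^2\delta_{jl}\,d\mu_l .$$

The right side of (11) is at most

$$A\sigma^2K^2\big[1+N(e^\varepsilon-1)^2+2e^\varepsilon\big]\le9A\sigma^2K^2\ln N$$

for large $N$. Taking square roots and adding (10) proves the lemma. ∎

### B. Proof of Corollary 2

Let $n=N-1$. For the first part, it suffices to show that $\mathsf M(1,\dots,1)\le c_N$, with $n$ arguments, and to take $v_j=1$ in (8).

Write $Z_i=2(V_i-EV_i)$ with $V_i\in[0,1]$. By Jensen's inequality, replacing each $V_i$ by a Bernoulli variable of the same mean does not decrease $E|\sum_iZ_i|$. Among sums of $n$ independent Bernoulli variables with a given total mean, the binomial law maximizes the expectation of every convex function [17, Theorem 3]. Hence

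$$\mathsf M(1,\dots,1)\le4\max_qE(S-nq)_+,\qquad S\sim\mathrm{Bin}(n,q).$$

For $0<q<1$, $E(S-nq)_+$ is the maximum over $1\le k\le n$ of

$$E[(S-nq)\mathbf 1\{S\ge k\}]=\frac{k(N-k)}N\binom Nkq^k(1-q)^{N-k}. \tag{12}$$

This is de Moivre's identity, which follows by taking differences in $k$. The right side is largest at $q=k/N$, where it is proportional to $\chi(k)\chi(N-k)$ with $\chi(k)=k^{k+1}/k!$. The ratio $\chi(k+1)/\chi(k)=(1+1/k)^{k+1}$ is decreasing. The maximum is therefore attained at $k=m$, and equals $c_N/4$.

For the converse, let the $V_i$ be independent Bernoulli$(b)$ variables. Put $Z_i=V_i-b$ and $r_0=\lambda|\sum_iV_i-m|$, whose local oscillations are $\lambda$. Fix $j$ and let $S=\sum_{i\ne j}V_i$. Raising $V_j$ from zero to one changes $r_0$ by $\lambda(2\cdot\mathbf 1\{S\ge m\}-1)$. By (12),

$$E\Big[r_0Z_j\sum_{i\ne j}Z_i\Big]=2\lambda b(1-b)\,E[(S-nb)\mathbf 1\{S\ge m\}]=\frac{c_N\lambda}2\,EZ_j^2 .$$

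Summing over $j$ gives (7) whenever $\rho<c_N\lambda/2$, and Lemma 3 applies. ∎
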